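# Approximating frequency statistics of a data stream in doubly logarithmic space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the monotone frequency statistics of an insertion-only stream that can be approximated to every fixed accuracy with $(\log\log n)^{O(1)}$ bits, given free random hash functions. We do this both when the position in the stream is also free and when it is not. In the first case the class contains every moment $F_p$ with $p<2$. As a consequence, every smooth statistic of strictly subquadratic growth has a nonuniform algorithm, with no free resources, whose space is the sum $\mathrm{poly}(1/\epsilon)+O(\log mn)$.

## 1 Introduction

Consider a stream of at most $n$ items from $[m]$, in which item $b$ occurs $f_b$ times. Let $g$ be a nondecreasing function on the integers, with $g(x)=0$ for $x\le 0$ and $g(1)>0$. The *frequency statistic* of $g$ is $G=\sum_b g(f_b)$. Examples are the number $F_0$ of distinct elements and the moments $F_p=\sum_b f_b^p$. A one-pass algorithm *$\epsilon$-approximates* $G$ if, on every stream, its output is within $\epsilon G$ of $G$ with probability at least $2/3$.

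Two things that a streaming algorithm commonly stores do not depend on the data: its hash functions and its position in the stream. A *clocked* algorithm gets both for free. It has an unbounded random string $\omega$. Its next state is a function of $\omega$, the position, the current item and the current state, and its output is a function of $\omega$, the position and the state. An *unclocked* algorithm has $\omega$ and fresh coins but does not see the position. In both cases, the space is the length of the state kept between items.

There are two reasons to count space this way. A system that maintains many sketches pays for the hash functions and the clock only once. Also, a nonuniform algorithm can supply both at an *additive* logarithmic cost. Clocked space therefore isolates the quantity that gets multiplied by $\mathrm{poly}(1/\epsilon)$.

With ideal hash functions, the method of Flajolet and Martin [FM85] approximates $F_0$ using registers of $O(\log\log n)$ bits [DF03]. Bar-Yossef *et al.* [BJK+02] asked whether the total space for $F_0$ could be the sum of $\mathrm{poly}(1/\epsilon)$ and $\log m$, instead of their product. They showed that it essentially can, and the optimal bound was obtained in [KNW10a]. Cohen [Coh17] gave doubly logarithmic sketches for a family of concave statistics, and Jayaram and Woodruff [JW19] gave additive bounds for $F_p$ with $p\le1$. For $1<p<2$ and worst-case order, the best published bound we know is the product $O(\epsilon^{-2}\log mn)$ [KNW10b]. M. Braverman and Zamir [BZ25] proved that the product is necessary for $F_2$. (We recall an extension to $1<p<2$ being announced in a preliminary version. Corollary 2 rules that out.)

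For general $g$, the zero-one law of V. Braverman and Ostrovsky [BO10] identifies the monotone statistics that need only polylogarithmic space; see also [BCWY16]. Such laws cannot distinguish $F_0$ from $F_2$. We ask which statistics are as cheap as $F_0$. This calls for a law that is exponentially finer.

**Results.** Fix $n$ and $\epsilon$. A pair of positive integers $(u,y)$ with $u\le n$ is a *jump* if $g(u)>(1+\epsilon)g(u-y)$. Let $w(y)$ be the largest $g(u)$ over jumps $(u,y)$. It is the largest contribution that $y$ missed occurrences can noticeably change. The function $w$ is nondecreasing, and $g(\min(y,n))\le w(y)\le g(n)$. With logarithms to base 2, define
$$\Lambda=\max_{1\le x\le n}\sum_{j\ge0}\frac{w(2^jx)}{4^j\,g(x)},\qquad Z=\max_{1\le x\le n}\sum_{j\ge0}\frac{w(2^jx)}{2^j\,g(x)},\qquad P=\max_{\text{jumps}}\log\frac uy .$$

The table gives our bounds for fixed $\epsilon$, omitting additive constants. The upper bounds are for accuracy $5\epsilon$. The lower bounds are for accuracy $\epsilon/24$, with stream length and domain size $(4n)^8$. The polynomials do not depend on $g$.

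| Model | Upper bound | Lower bound |
|---|---|---|
| Clocked, Thms. 3 and 4 | $\mathrm{poly}(\Lambda,P,\log\log n)$ | $\Omega(\min(\Lambda,n)+P)$ |
| Unclocked, Thm. 5 | $\mathrm{poly}(\Lambda,P,\log Z,\log\log n)$ | the above, and $\frac13\log\frac{\min(Z,n)}{\log n}$ |

Thus $G$ can be approximated to every fixed accuracy in $(\log\log n)^{O(1)}$ clocked space exactly when $\Lambda$ and $P$ are that small for every fixed $\epsilon$. Without a clock, $\log Z$ must be that small as well.

For $F_p$ with fixed $1<p<2$, we get clocked space $\mathrm{poly}(1/\epsilon,\log\log n)$, whereas $\Omega(\log n)$ bits are needed without the clock. For smooth $g$, Corollary 2 shows that one growth parameter governs sums and products. If it is bounded, the total nonuniform space is a sum. If it is large, it multiplies $1/\epsilon$ in a lower bound.

We build the upper bound from three algorithms, each using the one before. The first is the main new construction. It counts a dominant item in an adversarially ordered stream, although it has far too little memory to name that item.

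Our polynomials have large degree, and we claim no bound on the time per item. We leave open whether the dependence on $\Lambda$ can be made nearly linear, and whether explicit hash functions suffice.

## 2 The first algorithm

The first algorithm lets the clock and $\omega$ dictate which random set of items to watch. This idea appears in an algorithm of [BGL+24] for detecting an item planted in a random stream. We nest such sets recursively. Each level discards evidence from items that are too rare, and a telescoping identity keeps the count correct in any order.

In this section and the next, the input consists of $N=2^\ell$ *slots*, $\ell\ge2$, each blank or holding an item. Fix $p=2-c$ with $0<c\le1$. Let $z_b(I)$ be the number of occurrences of $b$ in an interval $I$, and let $\nu_a(I)=\sum_{b\ne a}z_b(I)^p$. We omit $I$ when it is the whole input. Dyadic intervals have at least two slots, so each slot lies in $\ell$ of them. Since $\nu_a$ is superadditive,
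$$\sum_{\text{dyadic }I\subseteq J}\nu_a(I)\le\ell\,\nu_a(J).\tag{1}$$

Given $0<\eta\le1/10$, call a quantity *small* if it is at most $\mathrm{poly}(1/c,\log\ell,\log(1/\eta))$. A *timer* with integer target $\tau$ is an algorithm that rings at most once. It is *accurate for $a$* if two conditions hold. It rings only at an occurrence of $a$ whose rank is in $[(1-\eta)\tau,(1+\eta)\tau]$. It has rung by occurrence $\lfloor(1+\eta)\tau\rfloor$ of $a$, if there is one.

**Theorem 1.** *For $1\le\tau\le N$ there are a small $L$ and a clocked timer with small space such that, for every input and every item $a$, the timer is accurate for $a$ except with probability $\eta+2^L\nu_a/\tau^p$.*

*Proof.* For a large absolute constant $C$, set
$$d=\lceil (2/c)\log\ell\rceil+2,\quad s=\lceil C\ell/\eta\rceil^{2d},\quad r=s^2,\quad M=(\ell r)^d,\quad\delta=M^{-6d},\quad K=r/\delta .$$
Both $d$ and $\log K$ are small. Since $\log(1/\delta)=O(d^2\log s)$, we have $2^{-s}\le\delta/(4N^2)$.

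Consider any reals $1\le\Delta_0\le\Delta_1\le\cdots$ with $q_k=K\Delta_{k-1}/\Delta_k\le1$. Note that $\delta q_k=r\Delta_{k-1}/\Delta_k$. A *sieve of level $k\le d$* works on a dyadic interval or single slot $J$, and marks some occurrences as they arrive. At level 0 it marks each occurrence independently with probability $1/\Delta_0$. At level $k\ge1$, every dyadic $I\subseteq J$ has a *probe*, which makes the following independent random choices.

1. The probe is *selected* with probability $\delta$.
2. It has a *class* $C_I$, containing each item with probability $q_k$. It also has a uniform one-bit *color* for each item and a uniform $U\in[r]$.
3. It runs a sieve of level $k-1$ on each half of $I$. These sieves see only the items of $C_I$.

The probe counts the first $r$ marks from each half. When the total reaches $r+U$, a selected probe *fires*, provided all the counted marks are on items of one color. Firing marks the current occurrence. A probe is *blocked*, and is not run, if the probe of a strictly larger interval containing $I$ in the same sieve is selected.

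At any slot, at most one probe per level is running, and the clock and $\omega$ determine which. Each stores two counts, a color and a flag. The space is therefore $O(d\log r)$.

Call an occurrence *eligible* at level 0 if its coin marks it. It is eligible for a probe if the probe is selected, its item is in the class, and it is eligible in the sieve on its half. It is eligible in a sieve if it is eligible for one of the probes. Only eligible occurrences are marked. By induction, the expected number of level-$k$ probes for which a given occurrence is eligible is at most
$$(\ell r)^k/\Delta_k\le M/\Delta_k.\tag{2}$$

The *ideal sieve for $a$* uses the same random choices, erases all items other than $a$, and ignores blocking at every level. Its marks are counted with multiplicity. An item $b$ is *light* for a level-$k$ probe on $I$ if $z_b(I)\le\Delta_{k-1}/M$.

**Lemma 1.** *Conditioned on a class in which all items are light, a real or ideal probe fires with probability at most $\delta/N$.*

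*Proof.* The number of marks that an item receives from the two halves is bounded by a sum of independent indicators. There is one indicator for each lower probe, saying that the item has an occurrence eligible for it. (When $k=1$, there is one for each occurrence.) By (2) the mean is at most 1, so the sum reaches $s$ with probability at most $1/s!\le2^{1-s}$.

If no item receives $s$ marks, the first $r+1$ counted marks involve more than $s$ items. The colors are independent of the lower sieves, so they all agree with probability at most $2^{-s}$. The total is at most $(N+1)2^{1-s}\le\delta/N$. ∎

**Lemma 2.** *Let $X$ be the number of marks of the ideal level-$k$ sieve in an interval $W\subseteq J$, and let $\lambda=z_a(W)/\Delta_k$. Then $X$ is a sum of independent indicators, and*
$$|\mathrm E X-\lambda|\le\eta_k\lambda+3\ell\delta,\qquad\text{where }\eta_k=(24\ell)^k/s\le\eta/10.$$

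*Proof.* Distinct ideal probes are independent, and each fires at most once. We prove the estimate by induction; level 0 is exact.

Put $h(z)=\min(z/\Delta_{k-1},r)$. Suppose a prefix of one half of $I$ has $z$ occurrences and receives $X'$ marks. If $z/\Delta_{k-1}\le r+1$, the induction hypothesis and $\mathrm{Var}X'\le\mathrm EX'$ give $\mathrm E|X'-z/\Delta_{k-1}|\le3\eta_{k-1}r$. If $z$ is larger, apply this to a shorter prefix for which the ratio is in $[r,r+1]$. In either case,
$$\mathrm E|\min(X',r)-h(z)|\le3\eta_{k-1}r.$$

Let $z',z''$ be the numbers of occurrences in the two halves of $I$ up to time $t$, and put
$$\psi_I(t)=\max(0,h(z')+h(z'')-r)=h(z')+h(z'')-h(z'+z'').$$
Because $U$ is uniform, a selected probe with $a\in C_I$ has fired by time $t$ with probability $\psi_I(t)/r\pm6\eta_{k-1}$. The sum over $I$ telescopes: if $J$ has $z$ occurrences up to time $t$, then
$$\sum_I\psi_I(t)=z/\Delta_{k-1}-h(z).$$
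Take the difference between the two ends of $W$ and multiply by $\delta q_k/r$. This gives a main term within $\delta$ of $\lambda$.

Only intervals meeting $W$ contribute errors. At most $2\ell$ of them are not contained in $W$, and these contribute at most $2\ell\delta$. An interval with at most $r\Delta_{k-1}/2$ occurrences has $\psi_I=0$, and by the Chernoff bound it fires with probability $e^{-\Omega(r)}\le\delta/N$. There are at most $2\ell z_a(W)/(r\Delta_{k-1})$ other intervals, each with error at most $12\eta_{k-1}\delta q_k$. They contribute at most $24\ell\eta_{k-1}\lambda=\eta_k\lambda$. ∎

**Lemma 3.** *The real level-$k$ sieve and the ideal sieve for $a$ have the same list of marks, up to the first $r$, except with probability $\beta_k+B_k\nu_a(J)$. Here $\beta_k=M^{3k}\delta$, $B_0=1$, and $B_k=(M/\Delta_{k-1})^p+q_k^2B_{k-1}$.*

*Proof.* At level 0, either no other item occurs or $\nu_a(J)\ge1$.

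Let $k\ge1$. Consider a selected probe with $a\in C_I$, and disregard its own blocking. Each other item is in $C_I$ with probability $q_k$. By induction, the real and ideal probes behave differently with probability at most
$$2\beta_{k-1}+B_{k-1}q_k\nu_a(I).\tag{3}$$

We may assume that $z_b(J)\le\Delta_{k-1}/M$ for all $b\neq a$, since otherwise the claimed bound exceeds 1. Cut the input after occurrence $\lceil2r\Delta_k\rceil$ of $a$, if it exists. By Lemma 2 and the Chernoff bound, the ideal sieve has made $r$ marks by the cut, except with probability $\delta$. So it suffices to compare the sieves on the cut input.

Call a probe *relevant* if it is selected, $a\in C_I$, and $a$ is not light for it. By Lemma 1, no other probe fires in either sieve, except with probability $2\delta$. The expected number of relevant probes is at most
$$\delta q_k\cdot\ell\cdot3r\Delta_kM/\Delta_{k-1}=3\ell r^2M\le M^2.$$
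Each is blocked with probability at most $\ell\delta$. By (1) and (3), the total failure probability is at most
$$3\delta+M^2(\ell\delta+2\beta_{k-1})+\ell\delta q_k^2B_{k-1}\nu_a(J)\le\beta_k+B_k\nu_a(J).\qquad∎$$

We now choose the levels. Let $t_0=1$ and $t_{j+1}=Kt_j^{2/p}$. Given $1\le\Delta\le N$, let $k$ be largest with $t_k\le\Delta$, and set $\Delta_i=\Delta/t_{k-i}$ for $i\le k$. Call this the *standard sieve for $\Delta$*. Every $q_i$ is at most 1. Since $\log t_j\ge(2/p)^{j-1}\ge2^{c(j-1)/2}$ for $j\ge1$, we have $k\le d-1$. This is where $p<2$ is used.

The product of the top $j$ densities $q_i$ is $K^j/t_j$. Unrolling the recurrence for $B_k$, and using $\Delta<t_{k+1}$ in its last term, gives
$$B_k\Delta^p\le\sum_{j=0}^kM^2K^{2j}\,\frac{t_{j+1}^p}{t_j^2}\le dM^2K^{2d}=:A.\tag{4}$$

If $\tau\ge r$, the timer runs the standard sieve for $\tau/r$ and rings at the $r$-th mark. By Lemma 2 and Chebyshev's inequality, the ideal timer is inaccurate with probability $O(1/(\eta^2r))$. By Lemma 3 and (4), the real timer is inaccurate with probability at most $\eta+Ar^2\nu_a/\tau^p$.

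If $\tau<r$, the timer rings at the $\tau$-th nonblank slot. It can fail only when $\nu_a\ge1$, so the same bound holds. ∎

## 3 The second algorithm

Theorem 1 needs $a$ to dominate the other items by a factor $2^L$. The second algorithm reduces this factor to $O(1/c)$. It samples candidates with a sieve and holds them for increasing periods, in the spirit of pick-and-drop sampling [BO13]. A short fingerprint of a candidate removes enough other items for a timer to work.

**Theorem 2.** *Let $\theta=2^{-24}c$. There is a $D_0$, with $\log D_0=\mathrm{poly}(1/c,\log\ell)$, such that for every power of two $D\in[D_0,N]$ a clocked algorithm with small space has the following property. If $\nu_a\le\theta D^p$ for some item $a$, then with probability at least $1-\eta$:*

1. *it raises a flag at most once, and only at an occurrence of $a$;*
2. *it maintains a number $\tilde z$, equal to 0 before the flag, with $(1-3\eta)z-3D\le\tilde z\le z$ at all times, where $z$ counts the occurrences of $a$ so far.*

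*Proof.* We first search for $a$. To analyze the search, cut the input after the $D$-th occurrence of $a$, if any. Every item $b$ then has $z_b\le D$ and $\nu_b\le2D^p$.

*Sampling.* Take the parameters of Section 2 with accuracy $1/10$. Choose $T$ so that $2K^2(A+M^2)T^{-c}=\delta$. On top of the standard sieve for $D/T$, add one level with $\Delta_{k+1}=D$, and hence density $q=K/T$. A *proposal* is a mark that a top-level probe would make if top-level blocking were ignored. Different probes propose independently. Put $x_0=M^{-2d}$. For every item $b$ and interval $W$, we claim:

- **(a)** The expected number of proposals on $b$ in $W$ is at most $Mz_b(W)/D$.
- **(b)** It differs from $z_b(W)/D$ by at most $0.01z_b(W)/D+x_0/4$.
- **(c)** The expected number of all proposals is at most $\Gamma=1+2\ell rM^3T^2$.

Claim (a) is (2).

For (b), compare each selected probe whose class contains $b$ with the ideal probe for $b$. In expectation, at most $\ell rM$ of these have $b$ not light, and (3) applies to them. If $b$ is light, Lemma 1 shows that the two probes differ with probability at most $2\delta/N+q\nu_b(I)(MT/D)^p$. The second term bounds the probability that the class contains an item that is not light. By (1), (4) and Lemma 2, the additive error is at most
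$$3\ell\delta+2\ell rM\beta_k+2\delta+2K^2(A+M^2)T^{-c}\le M^{3-3d}\le x_0/4.$$

For (c), at most $2(TM)^2$ items have $z_b>D/(TM)$. Each is a non-light member of at most $\ell rM$ selected classes in expectation. By Lemma 1, all other probes together contribute at most $\delta$.

*Holding.* Let $x_{\min}$ be the largest power of two that is at most $1/(1000M\Gamma)$, and set $D_0=2/x_{\min}$. We keep a ladder with one *rung* for each power of two $x\in[x_{\min},2^{-10}]$. A rung holds at most one candidate. A candidate consists of a random fingerprint of an item and a timer with target $xD$. The timer sees only later occurrences with that fingerprint.

An unblocked proposal enters the lowest rung. When its timer rings, it moves up one rung and starts a new timer. A candidate entering a rung evicts the occupant. When the top timer rings, we raise the flag.

The search gives up after $100\Gamma$ candidates. Each timer can thus obtain fresh randomness from $\omega$ by storing a serial number of small length. Equivalently, each proposal has its own independent timers. They define the trajectory it would follow if it were never blocked or evicted.

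Suppose the timers have parameter $\eta'$, with exponent $L'$ in Theorem 1, and the fingerprints take $R$ values. A given timer is inaccurate for the proposed item with probability at most $\eta'+2^{L'+1}/(Rx_{\min}^2)$. Choose $\eta'$ and then $R$, with $\log(1/\eta')$ and $\log R$ small, so that all timers on all trajectories are accurate except with probability $\eta^2/1000$. In that event the flag can be raised only at $a$, because every other item has $z_b\le\theta^{1/p}D\le2^{-12}D$.

We next bound the evictions of candidates for $a$. With accurate timers, a proposal on $b$ reaches a rung $x>x_{\min}$ only if $z_b\ge xD/4$. These items satisfy
$$\sum_{b:\,z_b\ge xD/4}z_b/D\le1+4\theta x^{c-1}.$$
A candidate for $a$ that is on rung $x$ at time $t$ was proposed within the last $3xD$ occurrences of $a$ up to $t$.

The entry time of one probe's trajectory is independent of the proposals of all other probes. Hence the expected number of such evicting pairs on rung $x$ is at most a product of two expectations. The first counts proposals on items large enough to enter the rung. The second counts proposals on $a$ in the worst interval containing $3xD$ of its occurrences. There are three cases.

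- On the lowest rung, (a) and (c) give $3M\Gamma x_{\min}\le0.003$.
- On any other rung with $x\le x_0$, (a) gives $15M^2x^c$. Since $x_0^c\le M^{-4}$, these terms sum to at most $30/(cM^2)\le0.001$.
- On a rung with $x>x_0$, (b) gives $3(1+4\theta x^{c-1})\cdot4x$. These terms sum to at most $24\cdot2^{-10}+96\theta/c<0.025$.

Suppose that $a$ occurs $D$ times. By (b) and independence, one of its first $D/2$ occurrences is proposed with probability at least $1-e^{-0.49}>0.38$. The expected number of blocked proposals on $a$ is $O(\ell\delta)$, and we give up with probability at most $0.01$. So with probability at least $1/4$, the flag is raised before the $D$-th occurrence.

Run $O(\log(1/\eta))$ independent searches and keep the first flag. Except with probability $\eta/2$, no wrong flag is raised, and the flag is raised by the $D$-th occurrence of $a$ if there is one.

*Counting.* At the flag, take a new fingerprint of the current item. Run timers one after another on the items with this fingerprint. If the completed targets sum to $e$, the next target is $\max(D,\lceil\eta e\rceil)$. We store only the number of completed timers, which need not exceed $O(\ell/\eta)$.

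As before, with small space all these timers are accurate to within $\eta$, except with probability $\eta/2$. Then
$$(1-\eta)e\le z\le D+(1+\eta)(e+D+\eta e),$$
and $\tilde z=(1-\eta)e$ has the required accuracy. ∎

## 4 The third algorithm

The third algorithm gives each item a random scale, as in precision sampling [AKO11]. It then hashes the items into buckets, so that each bucket has at most one significant item. A bound on $\Lambda$ supplies the exponent $p<2$ that Theorem 2 requires.

**Theorem 3.** *For every $g$ and $\epsilon\le1/10$, there is a clocked algorithm with space $\mathrm{poly}(\Lambda,P,1/\epsilon,\log\log n)$ whose estimate, with probability $9/10$, is within $5\epsilon G$ of $G$ at all times. With $2\log n+\log\log m+O(1)$ more bits, a nonuniform algorithm with no free clock or random string $5\epsilon$-approximates $G$.*

*Proof.* Scale $g$ so that $g(1)=2$. Fix $x\le n$ and let $b_j=w(2^jx)/4^j$. Then $\sum_{i\ge j}b_i\le\Lambda b_j$. For $2^jx\le n$ this follows from the definition of $\Lambda$. Otherwise it holds because $w$ is constant beyond $n$ and $\Lambda\ge4/3$. The tail sums therefore shrink by a factor $1-1/\Lambda$ at each step, and $b_j\le\Lambda g(x)2^{-j/\Lambda}$. With $c=1/(2\Lambda)$ and $p=2-c$,
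$$\sum_{j\ge0}2^{-jp}w(2^jx)\le4\Lambda^2g(x).\tag{5}$$

Let $G(t)$ be the statistic of the first $t$ items. We first assume that its scale is known.

**Lemma 4.** *Given $H>0$ and $\gamma\in(0,1)$, a clocked algorithm with space $\mathrm{poly}(\Lambda,P,1/\epsilon,1/\gamma,\log\log n)$ maintains $Y(t)$ such that, with probability $9/10$,*
$$(1-2\epsilon)G(t)-\gamma H\le Y(t)\le G(t)+\gamma H\quad\text{whenever }G(t)\le H.$$

*Proof.* Cut the stream at the last time with $G(t)\le H$, and put $\sigma=\gamma^3H/10^4$. For $v\ge1$, let $[v]$ be $v$ rounded down to a power of $1+\epsilon$; for $v<1$, let $[v]=0$.

Give each item an independent uniform number in $(0,\sigma]$, and let $v_b$ be the least $(1+\epsilon)^i$, $i\ge0$, that is at least this number. Define $\phi_b(v)=\max([v],\sigma)$ if $v_b\le v$, and $\phi_b(v)=0$ otherwise. This function is nondecreasing. Its mean is $[v]$ and its variance is at most $\sigma v$.

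Discard the items with $v_b>g(n)$. For each other item, let $y_b$ be the least positive integer $y$ with $w(y)\ge v_b$, rounded down to a power of two. Put $\mu_b=\min(1,f_b/y_b)^p$, and $\mu_b=0$ for discarded items. Since $\Pr[v_b\le v]\le v/\sigma$, inequality (5) gives
$$\mathrm E\mu_b\le\sum_{j\ge0}2^{-jp}\Pr[y_b<2^{j+1}f_b]\le\sum_{j\ge0}2^{-jp}\frac{w(2^{j+2}f_b)}\sigma\le\frac{64\Lambda^2g(f_b)}\sigma.\tag{6}$$
So $\sum_b\mu_b\le V=6400\Lambda^2H/\sigma$ with probability $0.99$.

Hash the items into $B=\lceil100(64V/\theta)^2\rceil$ buckets. In each bucket, call an item of largest $\mu_b$ *dominant*. The square of the total $\mu$ of the remaining items is at most $\sum\mu_b\mu_{b'}$, taken over ordered pairs of distinct items in the bucket. Summed over the buckets, this has expectation at most $V^2/B$. Hence with probability $0.99$, the nondominant items of every bucket satisfy $\sum(f_b/y_b)^p\le\theta/64$.

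Expand each position into $8D$ slots, of which item $b$ fills $8D/y_b$. Here $D\ge\max(n,D_0)$ is a power of two, and it can be chosen so that $\log\ell=O(\log\log n+\log\Lambda)$. Apply Theorem 2 in each bucket with $\eta=\min(2^{-P}/6,1/(100B))$. When the flag is raised, store the exponent of $v_a$ for the current item $a$.

With probability $0.99$ all buckets succeed. Rescaling $\tilde z$ and rounding up gives an integer $\tilde f$. If the dominant item $a$ has current frequency $f$, then
$$0\le f-\tilde f\le3\eta f+3y_a/8.\tag{7}$$
We output $Y=\sum\phi_a(g(\tilde f))$, summed over the flagged buckets.

Suppose an item $b$ of current frequency $f$ has $v_b\le g(f)$. Then $y_b\le f$, so $b$ is dominant. We claim that $g(\tilde f)\ge g(f)/(1+\epsilon)$. Otherwise $(f,e)$ is a jump, where $e=f-\tilde f$. This gives $e\ge2^{-P}f\ge6\eta f$. It also gives $w(e)\ge v_b$, so $e\ge y_b$. The average of these two bounds contradicts (7). Consequently, at every time,
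$$\sum_b\phi_b\big(g(f_b)/(1+\epsilon)\big)\le Y\le\sum_b\phi_b(g(f_b)).$$

Both outer sums are nondecreasing in time. Their means lie in $[(1-2\epsilon)G(t),G(t)]$, and their variances are at most $\sigma H$. For each sum, divide time into at most $3/\gamma$ intervals on which the mean varies by at most $\gamma H/2$. Apply Chebyshev's inequality at the endpoints, with deviation $\gamma H/2$. The total failure probability in this step is at most $48\sigma/(\gamma^3H)<0.01$. ∎

To remove the knowledge of $H$ we use two facts. First, $g(x+1)\le w(2x)\le4\Lambda g(x)$ for $1\le x<n$. Thus $G(t+1)\le5\Lambda G(t)$ for $t\ge1$.

Second, split a stream into a prefix and a suffix, with statistics $G'$ and $G''$. If an item has $f'\ge1$ of its $f$ occurrences in the prefix, then either $g(f)\le(1+\epsilon)g(f-f')$ or $g(f)\le w(f')\le\Lambda g(f')$. Therefore
$$G''\le G\le(1+\epsilon)G''+\Lambda G'.\tag{8}$$

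Let $Q=20\Lambda^2/\epsilon$. Instance $i$ is the median of $O(\log\log n)$ independent copies of Lemma 4, with $H=Q^{i+1}$ and $\gamma=\epsilon/(2Q^2)$. It supplies the output during *epoch* $i$, which ends when that output reaches $Q^i$. It starts when epoch $i-2$ ends, or at the beginning if $i\le2$. Only two instances are alive at once, and each is independent of its starting time.

Assume the instances succeed. We show by induction that $Q^i/2\le G\le10\Lambda Q^i$ at the end of epoch $i$. During that epoch, $G\ge Q^{i-1}/2$. The terms $\gamma H$ and $\Lambda G'$ are each at most $\epsilon Q^{i-1}/2\le\epsilon G$. By (8), the output lies in $[(1-5\epsilon)G,(1+\epsilon)G]$ as long as $G\le H$.

The epoch thus cannot end while $G<Q^i/2$. It ends no later than the first time $G\ge2Q^i$, when $G\le10\Lambda Q^i\le H$. This completes the induction. Since $G\le8\Lambda n^3$, there are $O(\log n)$ epochs, and a union bound proves the first statement.

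The second statement follows by Newman's argument [New91]. There are at most $(m+1)^n$ streams. By the Chernoff bound, some list of $O(n\log m)$ strings $\omega$ has the property that, on every stream, at least two thirds of them succeed. Store a random index into this list, and the position. ∎

## 5 The lower bounds

The $j$-th term of $\Lambda$ is the cost of noticing items that recur $2^j$ times. Different terms require information about the past at different distances, so their costs add. This is the method of [BZ25] for $F_2$, with the information measure of [BGW20]. The use of Hellinger distance follows [Jay09]. We give the whole argument for general $g$.

**Theorem 4.** *Let $\epsilon\le1$ and $1/n\le\alpha\le\epsilon/24$. Suppose a clocked algorithm with space $S$ $\alpha$-approximates $G$ for stream length and domain size $(4n)^8$. Then, for an absolute constant $c_0>0$,*
$$S\ge c_0\,\frac{\epsilon\min(\Lambda,n)-22}{\alpha}\qquad\text{and}\qquad S\ge c_0\big(P-\log(1/\epsilon)\big)-O(1).$$

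*Proof.* Fix an $x$ attaining $\Lambda$. For $T=2^j$ with $0\le j\le\lceil\log(n/x)\rceil$, put $\rho_T=\min(w(Tx)/g(x),nT^2)$. Since $w$ is constant beyond $n$, we have $\sum_T\rho_T/T^2\ge\frac34\min(\Lambda,n)$. Call $T$ *good* if $\rho_T\ge8T/\epsilon$. The other values contribute at most $16/\epsilon$ to the sum.

Let $N\in[n^4,2n^4)$ be a power of two. Feed the algorithm independent uniform items $X_1,\dots,X_N$, each repeated $x$ times. Let $W_t$ be its state after $X_t$. For $s\le t$, put
$$\iota(s,t)=I(W_t;X_s\mid X_{<s},\omega).$$
This is nonincreasing in $t$ by data processing. The chain rule gives $\sum_{s\le t}\iota(s,t)\le S$ for each $t$.

Fix a good $T$. Choose a jump $(u,Tx)$ with $g(u)=w(Tx)$, and a power of two $r$ with
$$24\alpha N/(\epsilon\rho_T)<r\le48\alpha N/(\epsilon\rho_T).$$
Divide the $N$ positions into $T$ blocks of length $L=N/T$. We have $1\le r\le L/2$. Pick $r$ independent uniform *needles*, and consider two experiments.

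- In experiment 0, append $\max(u-Tx,0)$ copies of each needle to the stream.
- In experiment 1, also divide the first half of every block into $r$ equal groups, and overwrite a random position of the $i$-th group with the $i$-th needle.

With probability $0.99$, all the randomly drawn items are distinct. The statistic in experiment 0 is then
$$G_0=Ng(x)+rg(u-Tx)\le\epsilon rg(u)/(12\alpha).$$
In experiment 1 it is larger by at least
$$r\big(g(u)-g(u-Tx)-Tg(x)\big)\ge\tfrac38\epsilon rg(u)>3\alpha G_0.$$
So the event that the output is at most $(1+\alpha)G_0$ has probability at least $0.65$ in experiment 0, and at most $0.35$ in experiment 1.

Given $\omega$ and the needles, the states at the ends of the blocks form a Markov chain in each experiment. Let $P_i$ and $Q_i$ be the two distributions of the state after block $i$, given the state before it. Let $H_i=\sum_v(\sqrt{P_i(v)}-\sqrt{Q_i(v)})^2$, and let $h=\mathrm E\sum_iH_i$ in experiment 0.

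We claim that $h=\Omega(1)$. In experiment 0, let $\zeta_i=\sqrt{Q_i/P_i}-1$, evaluated at the state reached. Given the past, $\zeta_i$ has mean $-H_i/2$ and second moment at most $H_i$. Hence $\mathrm E\sum\zeta_i^2\le h$ and $\mathrm E|\sum\zeta_i|\le\sqrt h+h/2$. If $h$ were below a sufficiently small constant, the likelihood ratio $\prod(1+\zeta_i)^2$ would be at least $0.9$ with probability $0.99$. The event above would then have probability at least $0.9\cdot0.64$ in experiment 1, a contradiction.

Next we bound $h$ by information. Let $J$ be the random set of overwritten positions in block $i$. A planted block, together with the needles, is distributed as a uniform block together with $X_J$. Since $H_i\le\mathrm{KL}(Q_i\|P_i)$,
$$\mathrm EH_i\le I(W_{iL};X_J\mid W_{(i-1)L},\omega)\le I(W_{iL};X_J\mid J,W_{(i-1)L},\omega)\le\frac{2r}L\sum_s\iota(s,iL),$$
where $s$ ranges over the first half of the block. The middle step holds because $X_J$ is independent of $J$. The last step uses the chain rule and the independence of $X_s$ from $X_{<s}$.

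For each such $s$ we have $iL-s\ge L/2$. By monotonicity of $\iota$,
$$\sum_{L/4<t-s\le L/2}\iota(s,t)\ge\frac{L^2h}{8r}=\Omega\Big(\frac{N\epsilon\rho_T}{\alpha T^2}\Big).$$
Different $T$ use disjoint ranges of $t-s$, and the sum of all $\iota(s,t)$ is at most $NS$. Summing over the good $T$ gives the first bound.

For the second bound, take a jump with $u/y=2^P$. Let $k=\lfloor\epsilon2^P/10\rfloor$; we may assume $k\ge2$. The interval $[0,u]$ contains at least $8/\epsilon$ consecutive intervals of length $ky$. So some integer $z\in[0,u-ky]$ has $g(z+ky)-g(z)\le\epsilon g(u)/8$.

Alice, holding $i\in[k]$, inserts $iy$ copies of item 1 and $z+(k-i)y$ copies of item 2. The length of her stream does not depend on $i$. Bob, holding $j\in[k]$, inserts $u-jy$ copies of item 1. If $i\ge j$, then $G\ge g(u)+g(z)$. If $i<j$, then $G\le(1-3\epsilon/16)(g(u)+g(z))$.

The algorithm thus gives a one-way public-coin protocol for comparing two numbers in $[k]$. Such a protocol needs $\Omega(\log k)$ bits [MNSW98]. ∎

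## 6 Doing without the clock

The clock is used only by the sieves, whose purpose is to suppress a large total mass of rare items. The parameter $Z$ measures that mass. The lower bound below uses the insensitivity of finite Markov chains, an idea that goes back to Hellman and Cover [HC70].

**Theorem 5.** *For $\epsilon\le1/10$, an unclocked algorithm $5\epsilon$-approximates $G$ in space $\mathrm{poly}(\Lambda,P,\log Z,1/\epsilon,\log\log n)$. Every unclocked algorithm that $(\epsilon/24)$-approximates $G$, for stream length and domain size $(4n)^8$, has space*
$$S\ge\tfrac13\log\frac{\epsilon\min(Z,n)}{\log n}-O(1).$$

*Proof.* Repeat (6) with exponent 1. It gives $\mathrm E\sum_b\min(1,f_b/y_b)\le4ZH/\sigma$. So with probability $0.99$, the nondominant items of each bucket occupy at most $Z'D$ slots, where $Z'=O(Z/\gamma^3)$.

Under this extra assumption, modify Theorem 2 as follows. Propose each occurrence independently with probability $1/D$, so that occurrences play the role of probes. Properties (a) and (b) hold, (c) holds with $\Gamma=Z'+1$, and nothing is blocked.

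For a timer with $\tau\ge r$, use the level-0 sieve with $\Delta_0=\tau/r$. If the timer sees $z'$ occurrences of other items, it is inaccurate with probability at most $\eta+rz'/\tau$. Fingerprints make the second term as small as before, with lengths that are now polynomial in $\log Z'$ as well. These procedures use only fresh coins. The rest of the proofs of Theorems 2 and 3 is unchanged.

For the lower bound, let $\zeta=\min(Z,n)/(2\log n+4)$. By the definition of $Z$, there are $x\le n$, $T\le2n$ and a jump $(u,Tx)$ with $g(u)\ge\zeta Tg(x)$. Put $k=\epsilon\zeta T/800$ and $\pi=10^5T/k=O(1/(\epsilon\zeta))$. We may assume $\pi\le1/2$.

Pick a uniform needle. In experiment 0, each step stops with probability $1/k$, and otherwise emits $x$ copies of a uniform item. In experiment 1, that item is replaced by the needle with probability $\pi$. After stopping, append $\max(u-Tx,0)$ copies of the needle.

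With probability at least $0.97$, there are between $k/100$ and $100k$ steps, the uniform items and the needle are all distinct, and in experiment 1 the needle is emitted in at least $T$ steps. Then $G\le(1-3\epsilon/8)g(u)$ in experiment 0, and $G\ge g(u)$ in experiment 1. So the algorithm distinguishes the experiments with constant advantage.

Fix $\omega$ and let $W=2^S$. By Markov's inequality and a union bound, for a $0.99$ fraction of the needles, the transition matrix of the needle is entrywise at most $100W^2$ times the average transition matrix. For these needles, passing from experiment 0 to experiment 1 changes each transition probability by a factor in $[1-\pi,1+100W^2\pi]$.

In an absorbing Markov chain with $W$ transient states, each absorption probability is a ratio of two homogeneous polynomials in the transition probabilities, of degree $W$ and with nonnegative coefficients [FW84, Ch. 6, §3]. The probability of stopping in any given state therefore changes by a factor of at most $\big((1+100W^2\pi)/(1-\pi)\big)^W$. A constant advantage forces $W^3\pi=\Omega(1)$. ∎

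## 7 Consequences

**Corollary 1.** *Let $\mathcal C$ be one of the classes $(\log\log n)^{O(1)}$, $(\log n)^{O(1)}$ and $n^{o(1)}$. Then $G$ has clocked algorithms with space in $\mathcal C$ for every fixed accuracy if and only if $\Lambda+P\in\mathcal C$ for every fixed $\epsilon\in(0,1/10]$. For unclocked algorithms, the condition is $\Lambda+P+\log Z\in\mathcal C$.*

*Proof.* Each class contains $\log\log n$, and is closed under polynomials and under replacing $n$ by $(4n)^8$. Sufficiency follows from Theorems 3 and 5.

Conversely, Theorem 4 puts $P$ and $\min(\Lambda,n)$ in $\mathcal C$. Members of $\mathcal C$ are eventually below $n$, so $\Lambda\in\mathcal C$. Since $Z=O(n\Lambda)$, we have $\log Z=O(\log\min(Z,n))$ for large $n$, and Theorem 5 applies. ∎

Call $g$ *smooth* if, for some constant $\kappa$, we have $g(v)/g(u)\le(v/u)^\kappa$ whenever $1\le u\le v$. Define
$$\Lambda^*=\max_{1\le x\le n}\sum_{j\ge0}\frac{g(\min(2^jx,n))}{4^jg(x)}.$$
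This is bounded whenever $g$ has *strictly subquadratic growth*, meaning that $g(v)/g(u)=O((v/u)^p)$ for some $p<2$ and all $1\le u\le v$.

**Corollary 2.** *Let $g$ be smooth. Polynomials below may depend on $\kappa$.*

1. *Clocked space $\mathrm{poly}(\Lambda^*,1/\epsilon,\log\log n)$ suffices to $\epsilon$-approximate $G$.*
2. *If $\Lambda^*$ is bounded, a nonuniform algorithm with no free resources does so in space $\mathrm{poly}(1/\epsilon)+O(\log n+\log\log m)$.*
3. *If $\Lambda^*\ge44$ and $1/n\le\epsilon\le1/24$, then space $\Omega(\min(\Lambda^*,n)/\epsilon)$ is necessary for stream length and domain size $(4n)^8$, even for clocked algorithms.*

*Proof.* By smoothness, every jump has $u/y=O(1/\epsilon)$. Thus $P\le\log(1/\epsilon)+O(1)$ and $\Lambda^*\le\Lambda\le O(1/\epsilon)^\kappa\Lambda^*$. Theorem 3 gives the first statement. It also gives the second, since $(\epsilon^{-1}\log\log n)^C\le\epsilon^{-2C}+(\log\log n)^{2C}$. For the third, apply Theorem 4 with jump parameter 1 and $\alpha=\epsilon$. ∎

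For example, at any sufficiently small fixed accuracy, the space is as follows.

| $g(x)$ | Clocked | Unclocked |
|---|---|---|
| $x^p$ with $0\le p\le1$; $\ x\log(1+x)$ | $(\log\log n)^{O(1)}$ | $(\log\log n)^{O(1)}$ |
| $x^p$ with $1<p<2$ | $(\log\log n)^{O(1)}$ | $(\log n)^{\Theta(1)}$ |
| $x^2/\log(1+x)$; $\ x^2$ | $(\log n)^{\Theta(1)}$ | $(\log n)^{\Theta(1)}$ |
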